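\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{co}{Corollary}
\newtheorem{defi}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\wu}{\overline w}
\newcommand{\wl}{\underline w}

\begin{document}

\title{Midcost Democracy without Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At which voting costs can a majority count on winning if common knowledge fails slightly? We study Poisson elections with two alternatives and costly voting. We add private signals, which may differ between the two sides, and an arbitrarily small probability that the vote is annulled or that some non-partisan is committed to vote. For every monotone voting rule and all bounded distributions of positive costs, we construct such perturbations under which, at almost every cost level, the majority's winning probability in \emph{every} equilibrium approaches the derivative of the max--min value of a zero-sum game between two parties. This is the worst case on average: if the inverse cost level is drawn from a non-increasing density, no vanishing perturbation gives the majority less in its best equilibrium.

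In large electorates with majority rule and identical costs, the minority can be made to win with probability close to one, in every equilibrium, when the inverse cost lies between the majority's partisan lead and the number of the minority's non-partisans. These costs are safe under common knowledge, and they lie far below the midcost interval of Gersbach, Schichl, and Tejada. With uniformly distributed costs and no partisans, a majority of share $p_A$ has a limiting worst-case average winning probability of $(2p_A-1)/p_A$. This is less than one half whenever $p_A<2/3$.
\end{abstract}

\newpage

\section{Introduction}

A government that sets the cost of voting also influences who wins. \citet{GST} make this point in a Poisson election in which partisans always vote, while all other citizens weigh a cost $c$ against their chance of being pivotal. With $N$ citizens, there is an interval of costs of order $N^{-1/2}$ on which one equilibrium is a coin toss. At all other costs, the majority leads in every equilibrium. The authors therefore advise against this ``midcost'' interval.

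The advice presumes that all citizens have the same picture of the election. A government can choose opening hours and postal rules, but it has little control over what citizens believe about one another. Moreover, the coin toss coexists with an equilibrium that the majority wins, so the danger depends on equilibrium selection. We ask which costs protect the majority when common knowledge is relaxed slightly, and whether some costs then defeat it in every equilibrium.

The distribution of the electorate, including the size of the majority, remains common knowledge. We add
\begin{itemize}
\item private signals, whose distribution may differ between the two sides,
\item a chance that some non-partisans are committed to vote,
\item a chance that the vote is annulled.
\end{itemize}
The \emph{size} of such an information structure is the probability that the vote is annulled or that at least one non-partisan is committed. We let the size go to zero.

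The answer comes from a much simpler game. Let $v=1/c$. Two parties choose the turnouts $a$ and $b$ of their non-partisans, at total costs $cC_A(a)$ and $cC_B(b)$. The majority's alternative $A$ then wins with probability $W(a,b)$. Define
\[
S(v):=\max_a\min_b\;\{vW(a,b)-C_A(a)+C_B(b)\}.
\]

We obtain three sets of results. The first two hold for every expected size of the electorate, every monotone voting rule, and all bounded distributions of positive costs.

First, there are information structures of vanishing size under which, for almost every $v$, the probability that $A$ wins converges to $S'(v)$ in all equilibria (Theorem~\ref{th:attain}). The same structures work for almost all cost levels at once.

Second, this is the majority's worst case in a cumulative sense. Take any information structure of size $\eps$, and select the equilibrium that is best for $A$ at each cost level. The integral of $A$'s winning probability over $v\in[0,V]$ is then at least $S(V)-\eps V$ (Theorem~\ref{th:bound}). We do not claim that $S'(v)$ is a lower bound at each single cost level.

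Third, we compute $S$ for large electorates under majority rule, with the same cost distribution on both sides (Theorems~\ref{th:large} and~\ref{th:summary}). Let $p$ be the share of partisans and $p_A>1/2$ the share of $A$-supporters. If all costs are identical and $Nc$ is fixed with
\begin{equation}\label{eq:band}
\frac{1}{N(1-p)(1-p_A)}<c<\frac{1}{Np(2p_A-1)},
\end{equation}
then a vanishing perturbation makes the \emph{minority} win with probability tending to one in every equilibrium. This interval is non-empty under the same condition as the coin-toss interval, but it lies in the range of low costs that are safe under common knowledge. Under every vanishing perturbation, the majority keeps a winning equilibrium on average over the costs above~\eqref{eq:band}, and at all costs with $Nc\to0$. Dispersed costs reduce the loss on the intermediate interval, but they do not remove it.

The third result also covers the textbook model with no partisans and costs that are uniform on $[0,c]$. Under common knowledge, the majority wins a large election with probability tending to one \citep{Ledyard,Myerson00,KM15}. Its worst-case average winning probability tends to $(2p_A-1)/p_A$. For a majority of 55 percent, this is $2/11$.

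The pivotal-voter model is due to \citet{PR83} and \citet{Ledyard}, and \citet{Borgers} studies its welfare properties. In a separate line of work, groups choose turnout through leaders, ethics, or peer pressure \citep{SN,FS,LM}. Our starting point is the observation of \citet[Section~5.2]{GST} that the two approaches share their first-order conditions. \citet{Pog} connects them through correlated equilibria, which enlarge the set of outcomes, whereas our structures determine the outcome of every equilibrium. \citet{Myatt} and \citet{KM15} allow uncertainty about the size of the majority, which we do not need.

Our question is a version of the robustness question of \citet{KM97}. As in \citet{MOT23}, we do not require players to be certain of their own payoffs, since everyone may give a small probability to an annulment. General results are available for potential games \citep{Ui,KST} and for supermodular games \citep{OT,MOT24}. Turnout games belong to neither class. They are strategically equivalent to zero-sum games between two teams \citep[see][]{KPV}, and votes on the same side can be complements or substitutes.

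Several of our tools are borrowed. Contagion from rare types goes back to \citet{Rubinstein} and \citet{CvD}. Our signals mimic the perfect foresight dynamics of \citet{MM}, and the conserved quantity in Lemma~\ref{le:chain} is a version of the Hamiltonian of \citet{HS}. \citet{Takahashi} relates these dynamics to games with incomplete information. Differentiating a minimax value in a parameter is an idea of \citet{Struwe}, and Lemma~\ref{le:envelope} is an envelope theorem in the spirit of \citet{MS}.

Section~\ref{sec:model} presents the model and Section~\ref{sec:tools} the mathematical tools. Section~\ref{sec:analysis} contains the results, and Section~\ref{sec:conclusion} discusses their scope. Proofs are collected in the appendix.

\section{Model}\label{sec:model}

\subsection{The Set-up}

There are two alternatives, $A$ and $B$. For $J\in\{A,B\}$, the numbers of partisan and non-partisan $J$-supporters are Poisson random variables with means $x_J\ge0$ and $n_J>0$. The four numbers are independent. A citizen gains one if her preferred alternative is chosen. Partisans always vote. A non-partisan either abstains or votes for her preferred alternative at cost $c\xi$. The \emph{cost level} $c>0$ is commonly known, and we write $v:=1/c$. The factor $\xi$ is private and is drawn independently from a distribution $F_J$ on $(0,\bar\xi]$, which may have atoms.

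A voting rule gives the probability $f(i,j)$ that $A$ is chosen when $A$ has $i$ votes and $B$ has $j$ votes. We assume that it is \emph{monotone}, i.e., non-decreasing in $i$ and non-increasing in $j$. Majority rule with fair tie-breaking is the main example. If the expected numbers of non-partisan votes are $a$ and $b$, then $A$ wins with probability
\[
W(a,b):=\E f(X,Y),
\]
where $X$ and $Y$ are independent Poisson variables with means $x_A+a$ and $x_B+b$. The series defining $W$ converges to a smooth function on $\R^2$. The gains from voting are
\begin{align*}
R_A(a,b)&:=\E[f(X+1,Y)-f(X,Y)]=\partial_aW(a,b),\\
R_B(a,b)&:=\E[f(X,Y)-f(X,Y+1)]=-\partial_bW(a,b).
\end{align*}
For $a,b\ge0$ we have $R_A,R_B\in[0,1]$ and $|\partial_a^2W|\le1$.

Let $Q_J(z):=\inf\{\xi:F_J(\xi)\ge z\}$ for $z\in(0,1]$. The \emph{cost function} of side $J$ is
\[
C_J(a):=n_J\int_0^{a/n_J}Q_J(z)\,dz\qquad\text{for }a\in[0,n_J],
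\]
and $C_J:=+\infty$ elsewhere. It gives the total cost, in units of $c$, of a turnout $a$ in which the cheapest citizens vote. On $[0,n_J]$ it is convex, strictly increasing, and $\bar\xi$-Lipschitz. Its subdifferential satisfies
\begin{equation}\label{eq:subdiff}
\pi\in\partial C_J(a)\iff n_JF_J(\pi-)\le a\le n_JF_J(\pi).
\end{equation}

\subsection{Information Structures and Equilibrium Conditions}

An \emph{information structure} $\I$ consists of the following.
\begin{enumerate}
\item A state $\omega$ is drawn from a probability space. It is either \emph{regular} or \emph{void}. In a void state, the vote is annulled and a fair coin decides.
\item Given $\omega$, each non-partisan $J$-supporter is \emph{committed} to vote with probability $\chi_J(\omega)$, where $\E\chi_J<1$.
\item Otherwise she observes a signal $s$ in a standard Borel space. The signal has a jointly measurable density $q_J(s\mid\omega)$, of total mass $1-\chi_J(\omega)$, with respect to a $\sigma$-finite measure $ds$.
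\end{enumerate}
Given $\omega$, these draws are independent across citizens. The state and the draws are independent of the numbers of citizens and of their costs. The \emph{size} $\eps(\I)$ is the probability that the state is void or that at least one citizen is committed.

This is an extended Poisson game in the sense of \citet{Myerson98}. As usual in Poisson games, citizens of the same type use the same strategy. Among citizens with the same signal, those with lower costs vote first. A strategy is therefore described by a measurable function $\alpha_J(s)\in[0,n_J]$, where $\alpha_J(s)/n_J$ is the probability of voting after signal $s$. Expected non-partisan turnout in state $\omega$ is
\[
y_J(\omega)=n_J\chi_J(\omega)+\int\alpha_J(s)q_J(s\mid\omega)\,ds.
\]
With $\bar q_J(s):=\E q_J(s\mid\omega)$, the benefit from voting after signal $s$, in units of $c$, is
\begin{equation}\label{eq:benefit}
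\pi_J(s)=\frac{v}{\bar q_J(s)}\,\E\bigl[\mathbf 1_{\{\omega\text{ regular}\}}\,q_J(s\mid\omega)\,R_J(y_A(\omega),y_B(\omega))\bigr].
\end{equation}
By~\eqref{eq:subdiff}, the pair $(\alpha_A,\alpha_B)$ is an \emph{equilibrium} if
\begin{equation}\label{eq:equilibrium}
\pi_J(s)\in\partial C_J(\alpha_J(s))\qquad\text{for $\bar q_J\,ds$-almost every $s$ and both $J$.}
\end{equation}
With one signal per side, size zero, majority rule, and $\xi\equiv1$, these are the equilibrium conditions of \citet{GST}.

We write $\wu_\I(v)$ and $\wl_\I(v)$ for the largest and the smallest ex ante probability that $A$ wins in an equilibrium. They exist by Lemma~\ref{le:closure} and Theorem~\ref{th:bound} below.

\subsection{The Party Game}

Suppose that party $A$ chooses $a\in[0,n_A]$ to maximize $W-cC_A(a)$, while party $B$ chooses $b\in[0,n_B]$ to maximize $1-W-cC_B(b)$. The best responses are those of the zero-sum game with payoff
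\[
\Phi_v(a,b):=vW(a,b)-C_A(a)+C_B(b).
\]
Its max--min value $S(v):=\max_a\min_b\Phi_v(a,b)$ is non-decreasing and $1$-Lipschitz, and $S(0)=0$.

The equilibria of the unperturbed voting game solve the parties' first-order conditions. They need not be Nash equilibria of the party game. In a coin-toss equilibrium, for instance, party $B$ pays a total of order $\sqrt N$ for a prize of at most one. Small perturbations will make the global problem relevant for individual voters.

\begin{defi}
A \emph{max--min outcome} at $v$ is a pair $(a,\nu)$ such that $a$ attains the maximum in $S(v)$, $\nu$ is a probability measure on the minimizers of $\Phi_v(a,\cdot)$, and
\begin{equation}\label{eq:foc}
v\int R_A(a,b)\,\nu(db)\in\partial C_A(a).
\end{equation}
\end{defi}

\section{Mathematical Tools}\label{sec:tools}

We use the finite-dimensional case of the saddle point theorem \citep[Theorem~4.6]{Rabinowitz}.

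\begin{lem}\label{le:saddle}
Let $\Lambda:\R^d\times\R^{d'}\to\R$ be smooth, with $|\nabla\Lambda(z)|\to\infty$ as $|z|\to\infty$. Let $\mathcal B$ be a closed ball in $\R^d\times\{0\}$ with center $(\alpha^0,0)$ and boundary sphere $\partial\mathcal B$. Suppose that $\max_{\partial\mathcal B}\Lambda<\inf_\beta\Lambda(\alpha^0,\beta)$. Then
\[
\sigma:=\inf_h\max_{z\in\mathcal B}\Lambda(h(z))
\]
is a critical value of $\Lambda$, and $\sigma\ge\inf_\beta\Lambda(\alpha^0,\beta)$. Here $h$ ranges over the continuous maps $\mathcal B\to\R^d\times\R^{d'}$ that are the identity on $\partial\mathcal B$.
\end{lem}

The next lemma reduces general signals to finite ones. Fix increasing sequences of finite partitions that generate the Borel sets of the two signal spaces. Let $\I^{(k)}$ be the structure in which a citizen only observes the cell of her signal in the $k$-th partition. It has the same size as $\I$.

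\begin{lem}\label{le:closure}
Let $v_k\to v$. For each $k$, take an equilibrium at $v_k$, either always of $\I$ or always of $\I^{(k)}$. Along a subsequence, the winning probabilities converge to that of an equilibrium of $\I$ at $v$. In particular, $\wu_\I$ is upper semicontinuous and $\wl_\I$ is lower semicontinuous.
\end{lem}

The third lemma shows how individual incentives lead a group to the global maximum of its objective $H-C$. We write $C^*(\pi):=\max_y\{\pi y-C(y)\}$. Recall that $C(y)+C^*(\pi)-\pi y\ge0$, with equality exactly if $\pi\in\partial C(y)$.

\begin{lem}\label{le:chain}
Let $C$ be the cost function of a mean $n$ and a distribution $F$ on $(0,2\bar\xi]$. Let $H$ be Lipschitz and non-decreasing on $[0,n]$. Let $y:[0,T]\to[0,n]$ and $\pi:[0,T]\to[0,v]$ be Lipschitz, with $y(0)=n$ and $\pi(T)=0$. Suppose that, for some functions $\alpha$ and $\gamma$, almost everywhere
\begin{equation}\label{eq:chain}
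\dot y=\alpha-y,\qquad \dot\pi=\pi-\gamma,\qquad \pi\in\partial C(\alpha),\qquad \frac{d}{dt}H(y)=\gamma\dot y .
\end{equation}
Put $D:=C(y)+C^*(\pi)-\pi y$. Then
\begin{equation}\label{eq:gap}
\max_{[0,n]}(H-C)-(H-C)(y(t))\le D(t)\qquad\text{for all }t.
\end{equation}
Moreover, $\int_0^TD\,dt\le 2n(2\bar\xi+v)$ if one of the following holds:
\begin{enumerate}
\item[(i)] $H-C$ has a unique maximizer;
\item[(ii)] $H$ is smooth, $\gamma=H'(y)$, and $F$ is locally Lipschitz on $(0,\infty)$.
\end{enumerate}
\end{lem}

The bound on the integral does not depend on $T$. Hence, for large $T$, the turnout $y(t)$ is nearly optimal for the group at most dates $t$.

The last lemma identifies the winning probability in a max--min outcome. Party $B$ may have several best responses, and condition~\eqref{eq:foc} pins down what matters about their weights.

\begin{lem}\label{le:envelope}
For almost every $v>0$, every max--min outcome $(a,\nu)$ at $v$ satisfies
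\[
\int W(a,b)\,\nu(db)=S'(v).
\]
\end{lem}

\section{Equilibrium Analysis}\label{sec:analysis}

\subsection{Perturbations that Determine Every Equilibrium}

In this subsection and the next, the means $x_J,n_J$, the monotone rule $f$, and the distributions $F_J$ are arbitrary and fixed.

\begin{theorem}\label{th:attain}
There are information structures $\I_1,\I_2,\dots$, which do not depend on the cost level, such that $\eps(\I_k)\to0$ and, for almost every $v>0$,
\[
\lim_{k\to\infty}\wl_{\I_k}(v)=\lim_{k\to\infty}\wu_{\I_k}(v)=S'(v).
\]
\end{theorem}

The signals can be read as follows. A campaign starts at date zero with all of its supporters committed. Each supporter reconsiders at random times, and the election falls on a random date in a long interval. A citizen knows only the date on which she last made up her mind. With high probability, nobody is still committed on election day.

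To see why this works, consider majority rule and identical costs, and suppose that $B$ needs about $b$ non-partisan votes to win. If its turnout decayed through this level, it would do so at a speed of at most $b$, while its winning probability fell from almost one to almost zero. Citizens who decide just before that date would then be pivotal with probability at least about $1/b$. If $cb<1$, they would vote, so the decay cannot occur. Each citizen thus ends up comparing the prize with the \emph{total} cost $cb$, as a party would.

The proof runs one such campaign for each side. The $B$-supporters also learn the approximate age of $A$'s campaign, which lets them respond to $A$'s turnout.

\subsection{A Bound for All Information Structures}

\begin{theorem}\label{th:bound}
Every information structure $\I$ has an equilibrium at every cost level. For every $V>0$,
\begin{align}
\int_0^V\wu_\I(v)\,dv&\ge S(V)-\eps(\I)V,\label{eq:integral}\\
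\wu_\I(V)&\ge\frac{S(V)-C_B(n_B)}{V}-\eps(\I).\label{eq:pointwise}
\end{align}
\end{theorem}

Equilibria are critical points of a version of $\Phi_v$ with one variable for each signal. Lemma~\ref{le:saddle} selects a critical value that is at least the max--min value. The derivative of this critical value in $v$ is an equilibrium winning probability, which gives~\eqref{eq:integral}.

Together, the two theorems solve the worst-case problem.

\begin{co}\label{co:exact}
For every non-increasing probability density $g$ on $(0,\infty)$,
\[
\lim_{\eps\downarrow0}\;\inf_{\I:\,\eps(\I)\le\eps}\int_0^\infty\wu_\I(v)g(v)\,dv=\int_0^\infty S'(v)g(v)\,dv .
\]
The sequence in Theorem~\ref{th:attain} attains the limit for all such $g$.
\end{co}

\begin{proof}
The density $g$ is a mixture of uniform densities on intervals $[0,V]$, so~\eqref{eq:integral} gives the lower bound. Theorem~\ref{th:attain} and dominated convergence give the upper bound.
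\end{proof}

\subsection{Large Electorates}

From now on, $f$ is majority rule and $F_A=F_B=F$, with quantile function $Q$. We fix $p\in[0,1)$ and $p_A=1-p_B\in(1/2,1)$, and set
\[
x_J=Npp_J,\qquad n_J=Nm_J,\qquad m_J:=(1-p)p_J,\qquad \ell:=p(p_A-p_B).
\]
Thus $N\ell$ is the expected lead of $A$ among partisans. The condition $\ell<m_B$ is equivalent to $pp_A<p_B$. It says that the minority can outvote the majority's partisans. We write $S_N$ for the max--min value.

\begin{theorem}\label{th:large}
Consider the following two cases.
\begin{enumerate}
\item[(a)] Let $0<\ell<m_B$. Put $Z_N:=N$ and $K_J(y):=m_J\int_0^{y/m_J}Q(z)\,dz$. Define
\[
w^*(u):=\begin{cases}
1-\dfrac{Q((y-\ell)/m_A)}{Q(y/m_B)}&\text{if $u=K_B(y)$ with $\ell<y\le m_B$,}\\[3mm]
1&\text{otherwise.}
\end{cases}
\]
\item[(b)] Let $p=0$, and let $F(\xi)/\xi^\kappa$ have a positive finite limit as $\xi\downarrow0$, for some $\kappa>0$. Put $Z_N:=1$ and $w^*(u):=1-(p_B/p_A)^{1/\kappa}$.
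\end{enumerate}
In both cases, for every $u>0$,
\begin{equation}\label{eq:limit}
\lim_{N\to\infty}\frac{S_N(Z_Nu)}{Z_N}=\int_0^uw^*(u')\,du'.
\end{equation}
Moreover, for every $u>0$ there are information structures $\I_N$ with $\eps(\I_N)\to0$ and
\begin{equation}\label{eq:single}
\limsup_{N\to\infty}\wu_{\I_N}(Z_Nu)\le w^*(u).
\end{equation}
\end{theorem}

In case (a), $w^*$ is strictly below one on $(K_B(\ell),K_B(m_B)]$, whatever the cost distribution. In case (b) with uniform costs, $\kappa=1$ and $w^*=(2p_A-1)/p_A$. At any fixed cost level, a majority of less than two thirds can then be made to lose more often than it wins, in every equilibrium. By Corollary~\ref{co:exact} and~\eqref{eq:limit}, the number $(2p_A-1)/p_A$ is exactly the limiting worst-case average over $v\in[0,V]$, for every $V$.

\subsection{Summary}

We now state the consequences for the model of \citet{GST}, writing $c=1/(Nu)$.

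\begin{theorem}\label{th:summary}
Consider majority rule with $\xi\equiv1$ and $0<\ell<m_B$, and let $N\to\infty$. Call a sequence $\I_N$ \emph{vanishing} if $\eps(\I_N)\to0$.
\begin{enumerate}
\item \emph{High costs.} Every vanishing sequence satisfies $\int_0^\ell\bigl(1-\wu_{\I_N}(Nu)\bigr)\,du\to0$.
\item \emph{Intermediate costs.} For each $u\in(\ell,m_B)$, some vanishing sequence satisfies $\wu_{\I_N}(Nu)\to0$. There is also one vanishing sequence with $\int_\ell^{m_B}\wu_{\I_N}(Nu)\,du\to0$.
\item \emph{Low costs.} If $Nc_N\to0$, every vanishing sequence satisfies $\wu_{\I_N}(1/c_N)\to1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $Q\equiv1$, so $w^*$ equals zero on $(\ell,m_B]$ and one elsewhere. Part~1 follows from~\eqref{eq:integral} and~\eqref{eq:limit} with $u=\ell$. The first claim of Part~2 is~\eqref{eq:single}. For the second, use Theorem~\ref{th:attain} to choose $\I_N$ of size at most $1/N$ for which the integral is within $1/N$ of $(S_N(Nm_B)-S_N(N\ell))/N$. This tends to zero by~\eqref{eq:limit}.

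For Part~3, the choice $a=n_A$ gives $S_N(v)\ge vW(n_A,n_B)-n_A$. Hence~\eqref{eq:pointwise} yields $\wu_\I(1/c)\ge W(n_A,n_B)-Nc-\eps(\I)$, and $W(n_A,n_B)\to1$.
\end{proof}

To compare the two midcost intervals, take $N=10^6$, $p=0.2$, and $p_A=0.52$. Coin-toss equilibria exist for $c$ between about $4.1\cdot10^{-4}$ and $8.7\cdot10^{-4}$. The interval~\eqref{eq:band} runs from about $2.6\cdot10^{-6}$ to $1.25\cdot10^{-4}$. A designer who leaves the first interval by cutting the cost tenfold lands in the second.

\section{Conclusion}\label{sec:conclusion}

Under small failures of common knowledge, the majority's worst case in a costly election is described by the max--min value of the party game. In large electorates with partisans, majority rule, and identical costs, this supports the warning against intermediate costs, but at a different place. There is an interval of costs of order $1/N$ on which the minority can win in every equilibrium with probability close to one.

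The results have three limits. Our information structures establish a worst case, and we do not offer them as a description of actual beliefs. They use signals that differ between the two sides and a small chance of annulment. Finally, our guarantees concern the majority's best equilibrium and, apart from~\eqref{eq:pointwise}, averages over cost levels. The exact worst case at a single cost level remains open in general.

\section{Appendix}

\subsection{Proofs of the main results}

We begin with Theorem~\ref{th:bound}, since it also establishes that equilibria exist.

\begin{proof}[Proof of Theorem~\ref{th:bound}]
It suffices to treat finitely many signals. Indeed, Lemma~\ref{le:closure} then gives existence for $\I$ and $\limsup_k\wu_{\I^{(k)}}\le\wu_\I$. So~\eqref{eq:pointwise} passes to the limit, and so does~\eqref{eq:integral}, by the reverse Fatou lemma.

Discard signals of probability zero. Let $\mu_i>0$ and $\mu_j>0$ be the probabilities of the signals $i$ of side $A$ and $j$ of side $B$. A strategy profile is a point $z=(\alpha,\beta)$ in a box. The probability $\Psi(z)$ that $A$ wins is smooth, because turnouts are affine in $z$ with bounded coefficients. We modify $\Psi$ outside a neighborhood of the box so that it has compact support. On the box, \eqref{eq:benefit} gives
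\begin{equation}\label{eq:gradient}
v\,\partial\Psi/\partial\alpha_i=\mu_i\pi_A(i),\qquad v\,\partial\Psi/\partial\beta_j=-\mu_j\pi_B(j).
\end{equation}
Define
\[
\Lambda_v(z):=v\Psi(z)-\sum_i\mu_iC_A(\alpha_i)+\sum_j\mu_jC_B(\beta_j).
\]

\emph{Step 1: A strategy that secures the max--min value.} Let $a^*$ attain the maximum in $S(V)$, and let $\alpha^0:=(a^*,\dots,a^*)$. Fix a strategy $\beta$ and put $b(\omega):=\sum_j\beta_jq_B(j\mid\omega)$. Then $y_A\ge a^*$ and $y_B=b+n_B\chi_B$. By monotonicity, and since no $B$-supporter is committed with probability $e^{-n_B\chi_B}$,
\[
W(y_A,y_B)\ge W(a^*,b)-(1-e^{-n_B\chi_B}).
\]
Taking the void states into account, $\Psi(\alpha^0,\beta)\ge\E W(a^*,b)-\eps(\I)$. Convexity and $C_B(0)=0$ give $\E C_B(b)\le\sum_j\mu_jC_B(\beta_j)$. As $\sum_i\mu_i\le1$,
\begin{equation}\label{eq:secure}
\Lambda_V(\alpha^0,\beta)\ge\E\Phi_V(a^*,b)-\eps(\I)V\ge S(V)-\eps(\I)V.
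\end{equation}

\emph{Step 2: Smoothing.} For $a\in\R$, let $\hat a$ be the nearest point of $[0,n_J]$. For each integer $r\ge1$, choose a smooth convex function $C_J^r$ on $\R$ such that
\begin{equation}\label{eq:smooth}
C_J^r\le C_J+\tfrac1r\ \text{ on }[0,n_J],\qquad C_J^r(a)\ge C_J(\hat a)+r(a-\hat a)^2-\tfrac1r\ \text{ on }\R.
\end{equation}
Such a function is obtained by mollifying $a\mapsto\min_{a'}\{C_J(a')+r'(a-a')^2\}$ for large $r'$. Define $\Lambda^r_v$ on the whole space by replacing $C_J$ with $C_J^r$ in $\Lambda_v$ and adding a linear term $\theta_r\cdot z$ with $|\theta_r|\le1/r$. Then $|\nabla\Lambda_v^r(z)|\to\infty$ as $|z|\to\infty$, uniformly in $v\in[0,V]$.

For fixed $v$, Sard's theorem shows that all critical points are non-degenerate for almost every $\theta_r$. The exceptional pairs $(v,\theta_r)$ form a closed set. By Fubini's theorem, we can therefore fix $\theta_r$ such that all critical points are non-degenerate for almost every $v\in[0,V]$.

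Now fix $v\in[0,V]$, and let $z^r$ be a critical point of $\Lambda_v^r$ for each $r$. For any coordinate $a$ of $z^r$, the derivative $(C_J^r)'(a)$ is bounded in absolute value by a constant $M$ that does not depend on $r$. Convexity and~\eqref{eq:smooth} give
\[
r(a-\hat a)^2-\tfrac1r\le C_J^r(a)-C_J(\hat a)\le\tfrac1r+M|a-\hat a|.
\]
Hence $a-\hat a\to0$ and $C^r_J(a)-C_J(\hat a)\to0$. So the $z^r$ are bounded, and the tangent inequalities for $C_J^r$ pass to the limit as subgradient inequalities for $C_J$. By~\eqref{eq:gradient}, every limit point $z$ is an equilibrium at $v$, and $\Lambda^r_v(z^r)\to\Lambda_v(z)$ along the corresponding subsequence. For $v=0$, the only possible limit point is $z=0$.

\emph{Step 3: A critical value.} Fix $r$. By~\eqref{eq:smooth}, $\Lambda^r_v(\alpha^0,\cdot)$ is bounded below and $\Lambda_v^r(\alpha,0)\to-\infty$ as $|\alpha|\to\infty$, both uniformly in $v\in[0,V]$. Lemma~\ref{le:saddle} thus applies with one ball for all these $v$, and it yields critical values $\sigma_r(v)$. The class of maps $h$ does not depend on $v$, so $\sigma_r$ is Lipschitz with constant $\sup|\Psi|$.

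By Step~2, $\sigma_r(0)\to0$. Since $\Psi$ is Lipschitz, \eqref{eq:smooth} gives
\[
\Lambda_V^r(\alpha^0,\beta)\ge\Lambda_V(\alpha^0,\hat\beta)+r\min_j\mu_j\,|\beta-\hat\beta|^2-M'|\beta-\hat\beta|-M'/r
\]
for a constant $M'$ that does not depend on $r$. Together with~\eqref{eq:secure}, this shows
\begin{equation}\label{eq:sigma}
\liminf_r\sigma_r(V)\ge S(V)-\eps(\I)V .
\end{equation}
By Step~2, there is an equilibrium $z$ at $V$ with $\Lambda_V(z)\ge S(V)-\eps(\I)V$. Since $\Lambda_V(z)\le V\Psi(z)+C_B(n_B)$, this proves existence and~\eqref{eq:pointwise}.

\emph{Step 4: The derivative.} Take $v\in(0,V)$ at which $\sigma_r$ is differentiable and all critical points of $\Lambda^r_v$ are non-degenerate. They are finite in number. By the implicit function theorem and compactness, the critical points for $v'$ near $v$ form finitely many smooth branches. Along a branch $z(v')$, the critical value has derivative $\Psi(z(v'))$. The function $\sigma_r$ agrees with the critical value of one branch on a sequence converging to $v$, and hence also at $v$. Therefore $\sigma_r'(v)=\Psi(z^r)$ for some critical point $z^r$ of $\Lambda_v^r$.

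By Step~2, $\limsup_r\sigma_r'(v)\le\wu_\I(v)$ for almost every $v$. The reverse Fatou lemma gives
\[
\int_0^V\wu_\I(v)\,dv\ge\limsup_r\bigl(\sigma_r(V)-\sigma_r(0)\bigr),
\]
and~\eqref{eq:integral} follows from~\eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:attain}]
Let $\eta$ range over $\{1/4,1/5,\dots\}$. Let $\zeta$ be uniform on $[1,1+\eta]$ and independent of $\xi\sim F_B$. Denote by $F_B^\eta$ the distribution of $\zeta\xi$ and by $C_B^\eta$ its cost function. The density of $\zeta\xi$ at $\pi>0$ is at most $(1+\eta)/(\eta\pi)$, so $F_B^\eta$ is locally Lipschitz on $(0,\infty)$. Also $C_B\le C_B^\eta\le(1+\eta)C_B$. Put
\[
G(a):=\min_b\{vW(a,b)+C_B^\eta(b)\}.
\]
This function is Lipschitz and non-decreasing.

For fixed $v$, the function $\lambda\mapsto\max(G-\lambda C_A)$ is convex on $(0,\infty)$. Wherever it is differentiable, all maximizers have the same value of $C_A$, so the maximizer is unique. The pairs $(v,\lambda)$ with several maximizers form a countable union of closed sets. By Fubini's theorem, we can fix $\lambda=\lambda(\eta)\in[1,1+\eta]$ such that $G-\lambda C_A$ has a unique maximizer for almost every $v$.

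\emph{Step 1: The information structure.} Let $T,L\ge4$ be integers, and define $\rho$ by $1-\rho=\eta+1/T+1/L$. With probability $\rho$ the state is regular. It is then a pair $(t,\tau)$, uniform on $[0,T]\times[0,L]$. Divide $[0,T]$ into $L$ equal cells $I_1,\dots,I_L$. Each non-partisan draws a standard exponential variable $\vartheta$.
\begin{itemize}
\item An $A$-supporter is committed if $\vartheta>t$. Otherwise she observes $s=t-\vartheta$.
\item A $B$-supporter is committed if $\vartheta>\tau$. Otherwise she observes $s=\tau-\vartheta$, the index $j$ with $t\in I_j$, and her own independent draw of $\zeta$.
\end{itemize}
We use Lebesgue measure for $s$ and the uniform probability measures for $j$ and $\zeta$. The regular states contribute $\rho(1-e^{s-T})/T$ to $\bar q_A$ and $\rho(1-e^{s-L})/L$ to $\bar q_B$.

There is a single void state. We choose its signal densities so that
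\[
\bar q_A(s)=\rho\lambda/T,\qquad \bar q_B(j,s,\zeta)=\rho\zeta/L .
\]
This is possible because, on each side, the required addition is non-negative and has mass at most $1-\rho$. The remaining non-partisans in the void state are committed. Call this structure $\I(\eta,T,L)$. It does not depend on $v$, and its size is at most
\begin{equation}\label{eq:size}
\eta+(1+n_A)/T+(1+n_B)/L .
\end{equation}

\emph{Step 2: The equilibrium conditions.} Fix $v$ and any equilibrium. In a regular state, the turnout of side $A$ is
\[
a(t)=n_Ae^{-t}+\int_0^te^{s-t}\alpha_A(s)\,ds .
\]
For $t\in I_j$, the turnout of side $B$ is
\[
b_j(\tau)=n_Be^{-\tau}+\int_0^\tau e^{s-\tau}\beta_j(s)\,ds,
\]
where $\beta_j(s)$ is the average of $\alpha_B(j,s,\zeta)$ over $\zeta$. For $t\in I_j$, let $\nu_t$ be the law of $b_j(\tau)$ when $\tau$ is uniform. Define
\[
\gamma(t):=v\int R_A(a(t),b)\,\nu_t(db),\qquad H_j(b):=-\frac{v}{|I_j|}\int_{I_j}W(a(t),b)\,dt .
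\]
By~\eqref{eq:benefit}, the benefits of the two sides are $\pi(s)/\lambda$ and $\pi_j(s)/\zeta$, where
\[
\pi(s):=\int_s^Te^{s-t}\gamma(t)\,dt,\qquad \pi_j(s):=\int_s^Le^{s-\tau}H_j'(b_j(\tau))\,d\tau .
\]
Both functions take values in $[0,v]$. For side $A$, we obtain
\begin{equation}\label{eq:Achain}
\dot a=\alpha_A-a,\quad \dot\pi=\pi-\gamma,\quad \pi\in\partial(\lambda C_A)(\alpha_A),\quad a(0)=n_A,\quad \pi(T)=0 .
\end{equation}

For side $B$, averaging~\eqref{eq:subdiff} over $\zeta$ gives $\beta_j=n_BF_B^\eta(\pi_j)$ almost everywhere. So $(b_j,\pi_j)$ satisfies Lemma~\ref{le:chain}(ii) on $[0,L]$, with $H=H_j$ and $C=C_B^\eta$. On each cell, $a$ varies by at most $n_AT/L$. Hence, for every $t$,
\begin{equation}\label{eq:Bopt}
\int\bigl[vW(a(t),b)+C_B^\eta(b)-G(a(t))\bigr]\,\nu_t(db)\le\frac{2n_B(2\bar\xi+v)+2vn_AT}{L}.
\end{equation}
The integrand is non-negative. The probability that $A$ wins differs by at most $1-\rho$ from
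\begin{equation}\label{eq:winavg}
\frac1T\int_0^T\!\!\int W(a(t),b)\,\nu_t(db)\,dt .
\end{equation}

\emph{Step 3: The limit $L\to\infty$.} Fix $\eta$, $T$, and $v$, and take any sequence of equilibria with $L\to\infty$. The functions $a$ and $\pi$ are uniformly Lipschitz. Along a subsequence they converge uniformly, $\alpha_A$ converges weak$^*$, and the measures $dt\,\nu_t(db)$ converge weakly. We use the same letters for the limits. The functions $\gamma$ converge weak$^*$ to $v\int R_A(a(t),b)\,\nu_t(db)$, and~\eqref{eq:winavg} converges to the same expression for the limits.

The limits satisfy~\eqref{eq:Achain}. For the inclusion, this follows from~\eqref{eq:subdiff}, because $F_A$ is upper semicontinuous and $F_A(\cdot-)$ is lower semicontinuous. By~\eqref{eq:Bopt}, for almost every $t$ the measure $\nu_t$ is concentrated on the minimizers in the definition of $G(a(t))$.

Take such a $t\in(0,T)$ at which $a$ and $G\circ a$ are differentiable, and a minimizer $b$. The function $t'\mapsto vW(a(t'),b)+C_B^\eta(b)-G(a(t'))$ is non-negative and vanishes at $t$. So $(G\circ a)'(t)=vR_A(a(t),b)\dot a(t)$. Integrating over $\nu_t$ gives $(G\circ a)'=\gamma\dot a$ almost everywhere. The limits thus satisfy~\eqref{eq:chain} with $H=G$ and $C=\lambda C_A$.

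\emph{Step 4: The limit $T\to\infty$.} Suppose that $G-\lambda C_A$ has a unique maximizer $a^*$, and write $C:=\lambda C_A$. Take any sequence of limits from Step~3 with $T\to\infty$. By Lemma~\ref{le:chain}(i), $T^{-1}\int D\,dt\to0$. By~\eqref{eq:gap} and uniqueness, $T^{-1}\int|a-a^*|\,dt\to0$. Along a subsequence, the law of $(a(t),b)$ under $T^{-1}dt\,\nu_t(db)$ therefore converges to $\delta_{a^*}\otimes\nu$. The measure $\nu$ is concentrated on the minimizers in $G(a^*)$, since the minimizers have a closed graph.

Let $\bar\pi$ be the time average of $\pi$. Replacing $a(t)$ by $a^*$ in $D$ and applying Jensen's inequality to $C^*$ gives
\[
C(a^*)+C^*(\bar\pi)-\bar\pi a^*\to0 .
\]
Integrating $\dot\pi=\pi-\gamma$ shows that $\bar\pi$ differs from the time average of $\gamma$ by $\pi(0)/T\le v/T$. Hence $\bar\pi\to v\int R_A(a^*,b)\,\nu(db)$, and this number belongs to $\partial(\lambda C_A)(a^*)$. Moreover, \eqref{eq:winavg} converges to $\int W(a^*,b)\,\nu(db)$.

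\emph{Step 5: The limit $\eta\to0$.} As $\eta\to0$, we have $\lambda\to1$, and $C_B^\eta\to C_B$ uniformly on $[0,n_B]$. So every limit point of the pairs $(a^*,\nu)$ from Step~4 is a max--min outcome at $v$. For $\I=\I(\eta,T,L)$, put
\[
d_{\eta,T,L}(v):=\max\bigl\{|\wu_\I(v)-S'(v)|,\ |\wl_\I(v)-S'(v)|\bigr\}.
\]
Steps~3 and~4 apply to arbitrary sequences of equilibria, and in particular to those that attain this maximum. With Lemma~\ref{le:envelope} and the choice of $\lambda$, we obtain
\[
\limsup_{\eta\to0}\,\limsup_{T\to\infty}\,\limsup_{L\to\infty}\,d_{\eta,T,L}(v)=0\qquad\text{for almost every }v.
\]
These functions are bounded by one, and they are measurable by Lemma~\ref{le:closure}. Three applications of the reverse Fatou lemma give the same iterated limit for $\int_0^\infty e^{-v}d_{\eta,T,L}(v)\,dv$. We can thus choose $(\eta_k,T_k,L_k)$ such that this integral and the bound~\eqref{eq:size} are both below $2^{-k}$. Then $\sum_kd_{\eta_k,T_k,L_k}$ is finite almost everywhere, so the structures $\I_k:=\I(\eta_k,T_k,L_k)$ have the required properties.
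\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:large}]
\emph{Case (a).} We write turnouts as $a=Nx$ and $b=Ny$, and note that $C_J(Ny)=NK_J(y)$. Put
\[
y_u:=\max\{y\le m_B:K_B(y)\le u\},\qquad x_u:=\max\{y_u-\ell,0\}<m_A .
\]
We claim that $S_N(Nu)/N\to u-K_A(x_u)$. Fix a small $\delta>0$. By Chebyshev's inequality, a side with an expected lead of at least $\delta N$ wins with probability $1-o(1)$, uniformly in the turnouts.

For the lower bound, let $A$ choose $x=x_u+\delta$. If $y\le y_u$, then $A$ has such a lead. If $y>y_u$, then $K_B(y)>u$. In both cases,
\[
\Phi_{Nu}/N\ge u-K_A(x_u+\delta)-o(1).
\]

For the upper bound, suppose first that $x\ge x_u-\delta$. The reply $y=0$ gives $\Phi_{Nu}/N\le u-K_A(x_u)+O(\delta)$. Suppose next that $x<x_u-\delta$, and let $B$ reply with $y=x+\ell+\delta\le y_u$. The function $K_B(x+\ell)-K_A(x)$ is non-decreasing, because $(x+\ell)/m_B\ge x/m_A$. Hence
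\[
\Phi_{Nu}/N\le K_B(x+\ell)-K_A(x)+O(\delta)+o(1)\le u-K_A(x_u)+O(\delta)+o(1).
\]
Letting $\delta\to0$ proves the claim. The function $u-K_A(x_u)$ is Lipschitz, vanishes at zero, and has derivative $w^*$ almost everywhere. This gives~\eqref{eq:limit}.

\emph{Case (b).} Let $M_N:=N^{1/(\kappa+1)}$. The ratio $Q(z)/z^{1/\kappa}$ has a positive finite limit as $z\downarrow0$. So there is a constant $k_0>0$ such that, locally uniformly in $y\ge0$,
\[
C_J(M_Ny)\to K_J(y):=k_0\,p_J^{-1/\kappa}y^{1+1/\kappa}.
\]
Define $x_u=y_u$ by $K_B(y_u)=u$. We use the choices and replies from case (a), with $\ell=0$ and turnouts measured in units of $M_N$. Whenever a lead is used, it is at least $\delta M_N$ and the variance is $O(M_N)$, so Chebyshev's inequality still applies. Larger turnouts are covered by the monotonicity of $C_J$. Finally, $K_B-K_A$ is increasing. Hence
\[
S_N(u)\to u-K_A(y_u)=u\bigl(1-(p_B/p_A)^{1/\kappa}\bigr).
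\]

\emph{Proof of~\eqref{eq:single}.} Fix $\theta\in(0,1)$. By Theorem~\ref{th:attain}, there is a structure $\mathcal J_N$ of size at most $1/N$ for which the mean of $\wu_{\mathcal J_N}$ over $[\theta Z_Nu,Z_Nu]$ exceeds the mean of $S_N'$ by at most $1/N$. Choose $\theta_N\in[\theta,1]$ such that $\wu_{\mathcal J_N}(\theta_NZ_Nu)$ is at most the former mean.

Obtain $\I_N$ from $\mathcal J_N$ by annulling the vote with an additional, independent probability $1-\theta_N$. This multiplies all benefits by $\theta_N$. So the equilibria of $\I_N$ at $Z_Nu$ are those of $\mathcal J_N$ at $\theta_NZ_Nu$. The size and the winning probabilities change by at most $1-\theta$. By~\eqref{eq:limit},
\[
\limsup_N\wu_{\I_N}(Z_Nu)\le\frac{1}{(1-\theta)u}\int_{\theta u}^uw^*(u')\,du'+1-\theta .
\]
The function $w^*$ is left-continuous, because $Q$ is. Letting $\theta$ tend to one sufficiently slowly with $N$ proves~\eqref{eq:single}.
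\end{proof}

\subsection{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma~\ref{le:closure}]
View the equilibria $\alpha_J^k$ as functions of the original signals, and pass to a subsequence on which $\alpha_J^k\to\alpha_J$ weak$^*$ in $L^\infty(ds)$. Since $q_J(\cdot\mid\omega)$ is integrable, the turnouts converge in every state. Hence the winning probabilities converge, and the expressions~\eqref{eq:benefit} converge pointwise and boundedly to the benefits $\pi_J$ of the limit profile.

In $\I^{(k)}$, a citizen's benefit is the conditional expectation of~\eqref{eq:benefit} given her cell, under the measure $\bar q_J\,ds$. By martingale convergence and the contraction property of conditional expectations, it converges to $\pi_J$ in $L^1$. In both cases, the benefits thus converge almost everywhere along a further subsequence. By~\eqref{eq:subdiff} and semicontinuity,
\[
n_JF_J(\pi_J-)\le\liminf_k\alpha_J^k\le\limsup_k\alpha_J^k\le n_JF_J(\pi_J)
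\]
almost everywhere. The weak$^*$ limit lies between the two inner terms, so it satisfies~\eqref{eq:equilibrium}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:chain}]
For almost every $t$, the function $t'\mapsto C^*(\pi(t'))-\alpha(t)\pi(t')$ is differentiable and minimal at $t$. So $\frac{d}{dt}C^*(\pi)=\alpha\dot\pi$ almost everywhere. The Lipschitz function
\[
\mathcal E:=H(y)+C^*(\pi)-\pi y=(H-C)(y)+D
\]
then has derivative $(\gamma-\pi)\dot y+(\alpha-y)\dot\pi=0$, and it is constant.

Since $D\ge0$, we have $\mathcal E\ge H-C$ at every point that $y$ visits, and hence on $[y(T),n]$. Since $\pi(T)=0$ and $C^*(0)=0$, we also have $\mathcal E=H(y(T))$. As $H$ is non-decreasing, $\mathcal E\ge H\ge H-C$ on $[0,y(T)]$. Thus $\mathcal E\ge\max(H-C)$, which is~\eqref{eq:gap}. In particular, $y(t)$ maximizes $H-C$ whenever $D(t)=0$.

If $D>0$, then either $y<nF(\pi-)$ or $y>nF(\pi)$. These conditions define disjoint open sets of pairs $(y,\pi)$. On a connected component of $\{D>0\}$, one of them therefore holds throughout. In the first case $\alpha>y$ almost everywhere, and in the second $\alpha<y$. So $y$ is strictly monotone on each component. Moreover, almost everywhere,
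\[
D=C(y)-C(\alpha)+\pi(\alpha-y)\le(2\bar\xi+v)|\dot y| .
\]
Each component thus contributes at most $n(2\bar\xi+v)$ to $\int D\,dt$. It remains to show that there are at most two components.

Under (i), a component cannot have zeros of $D$ at both ends, because $y$ would be strictly monotone with equal end values. So every component contains $0$ or $T$.

Under (ii), the pair $(y,\pi)$ solves
\[
\dot y=nF(\pi)-y,\qquad\dot\pi=\pi-H'(y).
\]
Suppose that $D(t_0)=0$, and put $y_0:=y(t_0)\ge ne^{-t_0}>0$. Then $\pi(t_0)\in\partial C(y_0)$. Since $y_0$ maximizes $H-C$, also $H'(y_0)\in\partial C(y_0)$. The set $\partial C(y_0)=\{\pi:nF(\pi)=y_0\}$ is an interval contained in $(0,\infty)$. Hence
\[
t\mapsto\bigl(y_0,\ H'(y_0)+e^{t-t_0}(\pi(t_0)-H'(y_0))\bigr)
\]
solves the system on $[0,t_0]$, and it stays in the region where the system is locally Lipschitz. By uniqueness, it coincides with $(y,\pi)$. So $D=0$ on $[0,t_0]$, and $\{D>0\}$ is a single interval.
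\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:envelope}]
Let $\mathcal M$ be the set of pairs $(v,a)$ such that $a$ attains the maximum in $S(v)$. Let $(a,\nu)$ be a max--min outcome at $v$, and put $w:=\int W(a,b)\,\nu(db)$. We have $S(v)=\int\Phi_v(a,b)\,\nu(db)$, and $S(v')\le\int\Phi_{v'}(a',b)\,\nu(db)$ for all $(v',a')\in\mathcal M$. Subtracting and using~\eqref{eq:foc}, $|\partial_aW|\le1$, and $|\partial_a^2W|\le1$, we get
\begin{equation}\label{eq:env}
S(v')-S(v)\le(v'-v)w+|v'-v|\,|a'-a|+v(a'-a)^2 .
\end{equation}

For an integer $k\ge1$ and each sign, let $\mathcal M_k^\pm$ be the set of $(v,a)\in\mathcal M$ for which no $(v',a')\in\mathcal M$ satisfies
\[
0<\pm(v'-v)<1/k\qquad\text{and}\qquad k(a'-a)^2\le|v'-v| .
\]
Any two points $(v,a)$ and $(v',a')$ of $\mathcal M_k^\pm$ with $|v'-v|<1/k$ satisfy $|v'-v|\le k(a'-a)^2$. Restrict $v$ to an interval shorter than $1/k$, and divide $[0,n_A]$ into $m$ equal parts. The projection of $\mathcal M_k^\pm$ onto this interval is then covered by $m$ sets of diameter at most $k(n_A/m)^2$. Letting $m\to\infty$ shows that the projection of $\mathcal M_k^\pm$ onto the $v$-axis is a null set.

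Take $v$ outside these countably many null sets, and such that $S$ is differentiable at $v$. For every max--min outcome $(a,\nu)$ at $v$, there are sequences $(v',a')\in\mathcal M$ with $(a'-a)^2=o(|v'-v|)$ and with $v'$ tending to $v$ from either side. By~\eqref{eq:env}, the sequence from the right gives $S'(v)\le w$, and the sequence from the left gives $S'(v)\ge w$.
\end{proof}

\end{document}
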